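# How Much Weak-to-Strong Generalization Can Expansion Explain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Sontag and Vijayaraghavan explain weak-to-strong generalization through a neighborhood graph on which the data expand and the student is robust. Their bounds hold for any graph. We determine what the best graph can achieve for linear probes on Gaussian embeddings.

Suppose that pairs of probes distinguish the teacher's correct, incorrect and uncovered regions with advantage at most $\varepsilon$. The student then has true error $O(\varepsilon)$. We construct such a teacher for which the student is exactly correct, yet every graph chosen before a random target is drawn gives an expected pseudolabel correction bound of $\Omega(1/\log(1/\varepsilon))$. This is the worst case: for every such teacher, in every dimension, some graph achieves $O(1/\log(1/\varepsilon))$. The same rate is tight for the coverage bound when expansion is verified by a neighborhood oracle, although unverified expansion gives $O(\varepsilon)$. The logarithmic upper bounds rest on a sharp, dimension-free Cramér–Wold theorem.

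## 1 Introduction

A linear probe on a pretrained embedding can learn from a crude labeling rule and end up more accurate than the rule. It repairs wrong labels (*pseudolabel correction*), and it classifies inputs on which the rule abstains (*coverage expansion*).

Lang, Sontag and Vijayaraghavan [LSV] account for both effects with a neighborhood function $\mathcal N$, such as paraphrases or balls in embedding space. If correctly labeled, mislabeled and unlabeled points are well connected, and the student rarely separates neighbors, then fitting the weak labels forces small true error.

The neighborhood is a free parameter of this theory, so a loose bound might only reflect a poor choice of $\mathcal N$. This raises two questions. When weak-to-strong generalization occurs, must some neighborhood explain it? If so, how good a bound does the best neighborhood give?

We study these questions for teachers whose errors and abstentions are nearly invisible to the student class, in the sense of $\mathcal F\Delta\mathcal F$ distance at most $\varepsilon$. Appendix A of [LSV] suggests informally that expansion and robustness make this distance small. We ask about the converse.

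For linear probes on Gaussian embeddings, the converse holds in every dimension, but with an exponential loss. The true error is $O(\varepsilon)$, while the best expansion bound is, in the worst case,

$$\Theta\big(1/\log(1/\varepsilon)\big).$$

The lower bound comes from a teacher that errs on thin concentric shells. It applies to every neighborhood that does not depend on the target, including neighborhoods built with full knowledge of where the teacher errs. The upper bound matches points of the three regions so that matched points are close, on average, in every direction at once.

We also show that the oracle used in [LSV] to check expansion can lose exponentially, even with infinite data. Finally, for non-Gaussian embeddings the converse fails already in dimension three.

## 2 Related Work

Expansion was used to analyze co-training by Balcan, Blum and Yang [BBY], self-training by Wei et al. [WSCM], and distribution shift by Cai et al. [CGLL]. [LSV] restricts the assumption to sets generated by the student class, and Shin, Cooper and Sala [SCS] build on that framework. These works treat the neighborhood as given. Somerstep et al. [SRYMS] prove limitations of particular weak-to-strong procedures. We know of no earlier result that optimizes an expansion bound over neighborhoods. The $\mathcal F\Delta\mathcal F$ distance comes from domain adaptation [BBCKPV].

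Bobkov and Götze [BG] bound the Wasserstein distance on the unit ball of $\mathbb R^d$ by a constant times the $2/(d+2)$ power of the largest projected distance. Niles-Weed and Shkrob [NS] show that this exponent is optimal, and Zighem [Zi] treats other orders. Such bounds become trivial once $d\gtrsim\log(1/\varepsilon)$. Our Theorem 4.3 controls a weaker transport cost, under a density assumption, with no dependence on $d$. That cost is a first-moment version of the subspace robust distance of Paty and Cuturi [PC].

Our proofs borrow the minimax step of [PC], smoothing and Plancherel as in [BG], and the Maurey–Pisier rotation argument [Pi]. Counting low-frequency basis functions is close to the approximation argument of Hsu et al. [HSSV]. The shell teacher is inspired by the radial functions of Eldan and Shamir [ES]. The three-dimensional example is in the spirit of Zaitsev's instability examples for the Radon transform [Za].

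## 3 Setup and a Gap in Existing Bounds

**Notation.** An input is $x=(z,t)\in\mathcal X=\mathbb R^d\times[0,1]$. The embedding $z$ has the standard Gaussian law $\gamma$. The coordinate $t$ is independent and uniform, and represents features the student does not see. The student class $\mathcal F$ consists of the two constants and the probes

$$y_{\theta,\tau}(x)=\operatorname{sign}(\theta\cdot z-\tau),\qquad |\theta|=1,\quad \operatorname{sign}(0)=1.$$

A *target* is a probe with $|\tau|\le1$. A *random target* has $\theta$ uniform on the sphere and, independently, $\tau$ uniform on $[-1,1]$. All relations and maps are Borel, and derived sets are given outer measure if necessary.

**Problem setup.** A *teacher* is a partition $\mathcal X=G\cup B\cup T$. For a target $y$, its weak label $\tilde y$ equals $y$ on the good set $G$, equals $-y$ on the bad set $B$, and abstains on $T$. Put $S=G\cup B$.

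We fix the coverage $p=\mathbb P(S)\in(0,1)$ and the error rate $\alpha=\mathbb P(B\mid S)\in(0,\frac12)$. Unless called absolute, constants $C,\kappa>0$ and implicit constants depend on $p$ and $\alpha$ only. For a label $i$ and a set $E$, write $E_i=E\cap\{y=i\}$, and let $\alpha_i=\mathbb P(B_i\mid S_i)$.

A student $f\in\mathcal F$ is *fitted* if $\operatorname{err}(f,\tilde y\mid S)\le\alpha$. This includes $y$ and every minimizer of the weak error. A teacher is *$\varepsilon$-balanced* if

$$|\mathbb P(f\ne g\mid E)-\mathbb P(f\ne g)|\le\varepsilon\qquad\text{for all } f,g\in\mathcal F,\ E\in\{G,B,T\}.$$

Since

$$\operatorname{err}(f,\tilde y\mid S)-\alpha=(1-\alpha)\,\mathbb P(f\ne y\mid G)-\alpha\,\mathbb P(f\ne y\mid B),\tag{1}$$

every fitted student of an $\varepsilon$-balanced teacher has true error at most $\varepsilon/(1-2\alpha)$.

### 3.1 Illustrative Example

Cut the circle $\mathbb R/\mathbb Z$ into three arcs. The *shell teacher* assigns $x$ to $G$, $B$ or $T$ according to the arc containing $|z|^2 \bmod 1$. The arcs are chosen to give coverage $p$ and error rate $\alpha$.

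**Proposition 3.1.** *For large $d$, the shell teacher is $2^{-d}$-balanced. For every target $y$, its only fitted student is $y$ itself.*

Weak-to-strong generalization is therefore perfect here. However, a typical bad point is at distance about $d^{-1/2}$ from the nearest good point. A random target separates two such points with probability about $1/d$. Every neighborhood must either pay for these separations or fail to expand.

### 3.2 Definitions

A *neighborhood* $\mathcal N$ is a symmetric, reflexive relation on $\mathcal X$. Let $R(f)$ be the set of $x$ such that $f$ is constant on $\mathcal N(x)$, and put $\rho_f(A)=\mathbb P(x\notin R(f)\mid A)$. The families of robust mistakes and robust non-mistakes on $A$ are

$$\mathcal M(A)=\{A\cap R(f)\cap\{f\ne y\}:f\in\mathcal F\},\qquad \mathcal M'(A)=\{A\cap R(f)\cap\{f=y\}:f\in\mathcal F\}.$$

For $c\in(0,1]$, a family of subsets of $A$ *$(c,q)$-expands to* $A'$ if each member $U$ with $\mathbb P(U\mid A)>q$ satisfies $\mathbb P(\mathcal N(U)\mid A')>c\,\mathbb P(U\mid A)$.

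We use the tightest forms of the two bounds in [LSV]. They are stated there for finite spaces, but their proofs use only set inclusions and apply unchanged. Write $e_i=\operatorname{err}(f,\tilde y\mid S_i)$, and assume $0<\alpha_i<\frac12$.

**Pseudolabel correction** [LSV, Theorem B.1]. Suppose $\mathcal M'(G_i)$ $(c,q)$-expands to $B_i$, and $\mathbb P(f\ne\tilde y\text{ or }x\notin R(f)\mid S_i)\le1-q-\alpha_i$. With $c'=c/(1-\alpha_i+c\alpha_i)$,

$$\operatorname{err}(f,y\mid S_i)\le\frac{e_i-\alpha_i+2\alpha_i\big(1-c'+c'\rho_f(S_i)\big)}{1-2c'\alpha_i}.\tag{2}$$

**Coverage expansion** [LSV, proof of Theorem B.2]. Suppose $\mathcal M(T_i)$ $(c_1,q_1)$-expands to $G_i$, and $\mathcal M'(T_i)$ $(c_2,q_2)$-expands to $B_i$. Suppose also that $e_i+\rho_f(T_i)<c_1(1-q_2-\alpha_i)$ and $D=c_1-(c_1+c_2)\alpha_i>0$. Then

$$\operatorname{err}(f,y\mid T_i)\le\Big(1+\frac{c_2\alpha_i}{D}\Big)\rho_f(T_i)+\max\Big(q_1,\frac{e_i-c_2\alpha_i}{D}\Big).\tag{3}$$

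[LSV] takes $q_1=q_2$. We allow any $q_2\le\max(q_1,\frac1{10})$, which can only improve the bound. Appendix C checks this extension.

**Definition 1 (Value of a neighborhood).** For each label and fitted student, take the infimum of the right side of (2) over all valid parameters. Cap it at $1$, and use $1$ if no parameters are valid. Let $\mathrm{PC}(\mathcal N,y)$ be the supremum of these values over labels and fitted students. Define $\mathrm{CE}(\mathcal N,y)$ from (3) in the same way.

The neighborhood may depend on $G$, $B$ and $T$, but not on $y$. Paraphrases and embedding balls are of this kind. Some such restriction is needed: taking $\mathcal N(x)$ to be the true class of $x$ makes (2) vanish at $f=y$ for any teacher with $\alpha_i<\frac12$.

## 4 Limits of the Error Bounds

### 4.1 Adversarially Robust Students

**A lower bound for all neighborhoods.** The obstruction in Section 3.1 cannot be avoided by any choice of graph.

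**Theorem 4.1.** *For large $d$ and the shell teacher, every neighborhood $\mathcal N$ satisfies*
$$\mathbb E_y\,\mathrm{PC}(\mathcal N,y)\ge\kappa/d,$$
*where $y$ is a random target.*

**A matching neighborhood.** One might expect worse examples in higher dimension, or with less regular teachers. There are none.

**Theorem 4.2.** *Let $0<\varepsilon\le\frac12$. For every $d$ and every $\varepsilon$-balanced teacher, there is one neighborhood $\mathcal N$ such that, for every direction $\theta$,*
$$\mathbb E_{\tau\sim U[-1,1]}\,\mathrm{PC}(\mathcal N,y_{\theta,\tau})\le\frac{C}{\log(1/\varepsilon)}.$$
*Moreover, $\mathrm{PC}(\mathcal N,y)\le C/\sqrt{\log(1/\varepsilon)}$ for every individual target.*

Taking $d=\lceil\log_2(1/\varepsilon)\rceil$ in Theorem 4.1 gives, as $\varepsilon\to0$,

$$\sup_{d}\ \sup_{\varepsilon\text{-balanced teachers}}\ \inf_{\mathcal N}\ \mathbb E_y\,\mathrm{PC}(\mathcal N,y)=\Theta\Big(\frac1{\log(1/\varepsilon)}\Big).$$

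**One coupling for all directions.** Balance says that the three regions can be coupled closely along each direction separately. A neighborhood needs one coupling that serves every direction. Define

$$\mathsf T(\mu,\nu)=\inf_{\text{couplings }(z,z')\text{ of }\mu,\nu}\ \sup_{|\theta|=1}\mathbb E\,|\theta\cdot(z-z')|.$$

**Theorem 4.3 (Dimension-free Cramér–Wold theorem).** *There are absolute constants $C,\kappa>0$ such that the following hold for $K\ge2$ and $0<\varepsilon\le K^{-C}$.*

*(a) Let $\mu,\nu$ be probability measures on $\mathbb R^d$ whose densities with respect to $\gamma$ have $L^4(\gamma)$ norm at most $K$. If $|\mu(H)-\nu(H)|\le\varepsilon$ for every halfspace $H$, then*
$$\mathsf T(\mu,\nu)\le C\,\frac{\log K}{\log(1/\varepsilon)}.$$

*(b) For some $d$, some such pair with $\nu=\gamma$ and $d\mu/d\gamma\le K$ has $\mathsf T(\mu,\nu)\ge\kappa\log K/\log(1/\varepsilon)$.*

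The rate comes from integer partitions. Duality reduces (a) to test functions with $\sum_jj(\partial_jg)^2\le1$. Such a function is approximated within $L^{-1/2}$ by the Hermite polynomials whose degrees satisfy $\sum_jja_j\le L$. There are only $e^{O(\sqrt L)}$ of these, whatever the dimension. Halfspace discrepancy $\varepsilon$ controls all of them up to $\sqrt L\asymp\log(1/\varepsilon)$.

### 4.2 Relaxing Robustness and Gaussianity

[LSV] also proves (2) for students that are robust only on average. For $\eta\in(0,1)$, the set $R(f)$ is replaced by

$$\{x:\mathbb P(f(x')\ne f(x)\mid x'\in\mathcal N(x))\le\eta\},$$

and $\mathbb P(\mathcal N(U)\mid A')$ is replaced by

$$\inf\{\mathbb P(V\mid A'):w(V,U)\ge(1-\eta)\,w(\mathcal X,U)\}.$$

Here $w(V,U)$ is the product measure of the neighboring pairs in $V\times U$. Call the resulting value $\mathrm{PC}_\eta$. The lower bound survives when neighborhoods have comparable mass.

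**Theorem 4.4.** *For large $d$ and the shell teacher, suppose $0<m_0\le\mathbb P(\mathcal N(x))\le\Lambda m_0$ for all $x$. Then, for every $\eta\in(0,1)$,*
$$\mathbb E_y\,\mathrm{PC}_\eta(\mathcal N,y)\ge\kappa\min(1/d,\,1/\Lambda).$$

For arbitrary embedding distributions, balance gives no useful expansion bound at all.

**Proposition 4.5.** *For every $\varepsilon>0$, there are a finitely supported distribution on $\mathbb R^3$ and an $\varepsilon$-balanced teacher with $T=\varnothing$ and $\alpha=\frac25$ with the following property. For every $\mathcal N$, one of the three targets $y=\operatorname{sign}(z_j)$ has $\mathrm{PC}(\mathcal N,y)\ge\alpha$. This holds even when only the perfect student $f=y$ is considered.*

## 5 The Price of Checking Expansion

The coverage bound (3) behaves differently, because it requires robustness only on $T$. A null set of uncovered points can supply all the expansion.

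**Proposition 5.1.** *Every $\varepsilon$-balanced teacher has a neighborhood with $\mathrm{CE}(\mathcal N,y)\le C\varepsilon$ for all targets.*

The checking procedure of [LSV, Section 5] cannot see this expansion. It fixes an *oracle* $n(x)\in\mathcal N(x)$ and estimates $\mathbb P(n(x)\in U\mid A')$, a lower bound on $\mathbb P(\mathcal N(U)\mid A')$.

Let $\mathrm{CE}^{\rm or}$ be the value obtained when expansion is measured in this way with the best oracles. Each family has its own oracle, which may depend on $y$ and $i$ but not on $U$. An answer outside $T_i$ counts as a miss.

**Theorem 5.2.** *Theorems 4.1 and 4.2 both hold with $\mathrm{CE}^{\rm or}$ in place of $\mathrm{PC}$.*

For the shell teacher, then, true expansion yields a coverage bound of $O(2^{-d})$, while every neighborhood and oracle yield $\Omega(1/d)$ on average. The gap is at the population level, so more samples do not close it.

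## 6 Limitations & Conclusion

For Gaussian embeddings and balanced teachers, some neighborhood always accounts for weak-to-strong generalization. In the worst case, however, an expansion bound of $\delta$ requires balance $e^{-\Theta(1/\delta)}$, although balance $\delta$ already gives true error $O(\delta)$.

The sharp rate averages over the target's threshold. For worst-case thresholds, we leave a gap between $1/\log(1/\varepsilon)$ and its square root. Theorem 4.4 needs comparable neighborhood masses, and our lower bounds do not cover neighborhoods tailored to the target. The neighborhoods we construct use knowledge of the teacher's errors, so they show what the theory can certify and do not give a training method. We do not know whether Theorem 4.3 extends to log-concave reference measures.

## A Proof of the transport bound

We prove Theorem 4.3(a). In this appendix constants are absolute, and function norms are with respect to the standard Gaussian. Let $u,v$ be the two densities and put $h=u-v$. Then $\int h\,d\gamma=0$ and $\|h\|_2\le\|h\|_4\le2K$.

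### A.1 Reduction to one norm

The couplings of $\mu$ and $\nu$ form a weakly compact convex set. The expected value of $|\theta\cdot(z-z')|$ is affine and continuous both in the coupling and in the law of $\theta$, because the marginals are fixed and integrable. By the minimax theorem, it suffices to find a good coupling for each fixed law of $\theta$.

The matrix $\mathbb E\,\theta\theta^\top$ has trace one, so its $j$th largest eigenvalue is at most $1/j$. The hypotheses are rotation invariant, so we may work in its eigenbasis. There,

$$\mathbb E_\theta|\theta\cdot\Delta|\le\Big(\sum_j\Delta_j^2/j\Big)^{1/2}.$$

Apply Kantorovich duality to this norm, and mollify the test function. It remains to prove

$$\Big|\int hg\,d\gamma\Big|\le C\,\frac{\log K}{\log(1/\varepsilon)}\quad\text{for smooth $g$ with }\sum_jj(\partial_jg)^2\le1.\tag{4}$$

Let $H_a$, for $a\in\mathbb N^d$, be the orthonormal Hermite polynomials. Write $\hat g(a)$ for the coefficients of $g$, and put $\mathcal E(a)=\sum_jja_j$. Since $\|\partial_jg\|_2^2=\sum_aa_j\hat g(a)^2$,

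$$\sum_a\mathcal E(a)\,\hat g(a)^2\le1.\tag{5}$$

For $L\ge1$ and $t=L^{-1/2}$, the usual generating-function estimate for partitions gives

$$\#\{a:\mathcal E(a)\le L\}\le e^{tL}\prod_{j\ge1}(1-e^{-tj})^{-1}\le e^{tL+\pi^2/(6t)}\le e^{3\sqrt L}.\tag{6}$$

### A.2 Low-order coefficients

**Lemma A.1.** *If $0<\mathcal E(a)\le L$, then $|\hat h(a)|\le e^{C\sqrt L}K\varepsilon^{1/10}$.*

*Proof.* We first bound $\chi(\xi)=\int e^{\mathrm i\xi\cdot z}h\,d\gamma$. Put $\theta=\xi/|\xi|$ and $F(t)=\int_{\theta\cdot z\le t}h\,d\gamma$. The halfspace hypothesis and Cauchy–Schwarz on the smaller tail give

$$|F(t)|\le\min(\varepsilon,\,2Ke^{-t^2/4})\le\sqrt{2K\varepsilon}\,e^{-t^2/8}.$$

Integration by parts gives $|\chi(\xi)|\le|\xi|\int|F|$. Hence

$$|\chi(\xi)|^2\le16\pi K\varepsilon|\xi|^2.\tag{7}$$

Let $J$ be the support of $a$ and let $k=|J|$. Since $k(k+1)/2\le L$, we have $k\le\sqrt{2L}$. Every multi-index below $a$ is counted in (6), so $\prod_{j\in J}a_j\le e^{3\sqrt L}$.

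For $j\in J$, put $r_j=e^{-1/a_j}$ and $\sigma_j^2=1-r_j^2\ge1/(2a_j)$. With $z,z'$ independent standard Gaussians, define a function on $\mathbb R^J$ by

$$\tilde h(\zeta)=\mathbb E\big[h(z)\,\big|\,(r_jz_j+\sigma_jz'_j)_{j\in J}=\zeta\big].$$

Then $\|\tilde h\|_4\le2K$. The coefficient of $H_a$ in $\tilde h$ is $\hat h(a)\prod_{j\in J}r_j^{a_j}=e^{-k}\hat h(a)$, so

$$|\hat h(a)|\le e^k\|\tilde h\|_2.\tag{8}$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^J$. The Fourier transform of $\tilde h\varphi$ is $\chi((r_j\xi_j)_{j\in J})\,e^{-\sum\sigma_j^2\xi_j^2/2}$. Plancherel's identity and (7) give

$$\int\tilde h^2\varphi^2\le\frac{16\pi K\varepsilon}{(2\pi)^k}\Big(\prod_{j\in J}\frac{\sqrt\pi}{\sigma_j}\Big)\sum_{j\in J}\frac1{2\sigma_j^2}\le16\pi K\varepsilon L\prod_{j\in J}\sqrt{a_j}\le K\varepsilon\,e^{C\sqrt L}.$$

Since $\int\varphi^{1/2}=(8\pi)^{k/4}$, Hölder's inequality yields

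$$\int\tilde h^2\varphi\le\Big(\int\tilde h^2\varphi^2\Big)^{1/5}\Big(\int\tilde h^4\varphi\Big)^{2/5}\Big(\int\varphi^{1/2}\Big)^{2/5}\le e^{C\sqrt L}K^{9/5}\varepsilon^{1/5}.$$

Combining this with (8) proves the lemma. ∎

### A.3 Smoothing

Let $Q_s$ apply Gaussian noise with correlation $e^{-js}$ in coordinate $j$. Thus $Q_sH_a=e^{-s\mathcal E(a)}H_a$.

**Lemma A.2.** *For $g$ as in (4), $\big|\int u\,(Q_sg-g)\,d\gamma\big|\le2\sqrt{2s\log K}$. The same holds for $v$.*

*Proof.* Choose $\psi_j\in[0,\pi/2)$ with $\cos\psi_j=e^{-js}$. Since $\cos\psi\le e^{-\psi^2/2}$ on this interval, $\psi_j^2\le2js$. For independent standard Gaussians $z,z'$, set

$$z_j(t)=z_j\cos(t\psi_j)+z'_j\sin(t\psi_j),\qquad z'_j(t)=-z_j\sin(t\psi_j)+z'_j\cos(t\psi_j).$$

For each $t$, the vectors $z(t)$ and $z'(t)$ are independent standard Gaussians. Write

$$Y=g(z(1))-g(z)=\int_0^1\sum_j\psi_j\,\partial_jg(z(t))\,z'_j(t)\,dt.$$

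Given $z(t)$, the integrand is a centered Gaussian of variance at most $2s$. Jensen's inequality therefore gives $\mathbb Ee^{\lambda Y}\le e^{\lambda^2s}$ for all real $\lambda$. By Jensen again and Cauchy–Schwarz,

$$\lambda\,\mathbb E[u(z)Y]\le\log\mathbb E[u(z)e^{\lambda Y}]\le\log K+2\lambda^2s.$$

Optimize over $\lambda$ of either sign, and use $\mathbb E[Y\mid z]=Q_sg(z)-g(z)$. ∎

**Finishing the proof.** Take $s=(\log K)/L$ and expand

$$\int h\,Q_sg\,d\gamma=\sum_{a\ne0}e^{-s\mathcal E(a)}\hat h(a)\hat g(a).$$

By (5), the terms with $\mathcal E(a)>L$ contribute at most $e^{-sL}\cdot2K/\sqrt L=2/\sqrt L$. By (5), (6) and Lemma A.1, the other terms contribute at most $e^{C_1\sqrt L}K\varepsilon^{1/10}$ for an absolute $C_1$. With Lemma A.2,

$$\Big|\int hg\,d\gamma\Big|\le\frac{4\sqrt2\log K+2}{\sqrt L}+e^{C_1\sqrt L}K\varepsilon^{1/10}.$$

Set $\sqrt L=\log(1/\varepsilon)/(40C_1)$. For large enough $C$, the assumption $\varepsilon\le K^{-C}$ ensures $L\ge1$ and $K\le\varepsilon^{-1/40}$. The last term is then at most $\varepsilon^{1/20}\le20/\log(1/\varepsilon)$. This proves (4). ∎

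## B Lower bound proofs

### B.1 Properties of shells

**Lemma B.1.** *Let $z$ be standard Gaussian in $\mathbb R^m$, with $m\ge12$, and let $E$ be the event that $|z|^2\bmod1$ lies in a given arc. Conditionally on any two linear projections of $z$, the probability of $E$ is $(1\pm2^{-m})\,\mathbb P(E)$. Also, $|z|^2\bmod1$ has density at most $1.01$.*

*Proof.* Condition on the projection to a plane containing the two directions. Then $|z|^2$ is a constant plus a $\chi^2_{m-2}$ variable. The $j$th Fourier coefficient of its law modulo one has modulus

$$(1+16\pi^2j^2)^{-(m-2)/4}\le(4\pi|j|)^{-(m-2)/2}.$$

The sum over $j\ne0$ is at most $\delta=36\cdot3^{-m}$. So the conditional and unconditional densities both lie in $[1-\delta,1+\delta]$. Their ratio is within $3\delta\le2^{-m}$ of one. ∎

**Proof of Proposition 3.1.** Lemma B.1 gives $\mathbb P(f\ne g\mid E)=(1\pm2^{-d})\,\mathbb P(f\ne g)$ for each region $E$. This proves balance. It also shows that (1) is at least $(1-2\alpha-2^{-d})\,\mathbb P(f\ne y)$, which is positive unless $f=y$. ∎

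For large $d$, the same lemma gives $\alpha_i=\alpha+O(2^{-d})$ and $\mathbb P(y=i\mid E)\ge0.15$ for every target, label and region. Here we use $\Phi(-1)>0.158$, where $\Phi$ is the normal distribution function.

We will also use the following fact. For $z,z'\in\mathbb R^m$, $m\ge1$ and $0<\beta\le1$,

$$|z|^2\le2m\ \text{ and }\ \big||z'|^2-|z|^2\big|\ge\beta\quad\Longrightarrow\quad|z'-z|\ge\frac{\beta}{4\sqrt m}.\tag{9}$$

Indeed, if $|z'-z|\le1$, then $\beta\le|z'-z|(2|z|+1)\le4\sqrt m\,|z'-z|$.

Put $\beta=\mathbb P(B)/100$. Call $x\in B$ *deep* if $|z|^2\le2d$ and $|z|^2\bmod1$ is at least $\beta$ from both ends of its arc. For large $d$, at least $95\%$ of $B$ is deep. Hence at least two thirds of each $B_i$ is deep.

**Lemma B.2.** *Let $s=\beta/(4000d)$, with $d$ large. Let $x$ be deep, and let $\nu$ be a distribution on $\mathcal X\setminus B$. With probability at least $s$, a random target satisfies $\nu\{x':y(x')\ne y(x)\}\ge\frac14$.*

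*Proof.* Put $\Delta=z'-z$. By (9), $|\Delta|\ge\beta/(4\sqrt d)$. For a unit vector $e$, the density of $\theta\cdot e$ is at most $\sqrt{d/(2\pi)}$. Hence $\mathbb P_\theta(|\theta\cdot\Delta|<10s)\le0.01$.

By Markov's inequality, with probability at least $0.98$ over $\theta$, at least half the mass of $\nu$ has $|\theta\cdot\Delta|\ge10s$. At least a quarter of the mass then satisfies this with one common sign.

For large $d$, we also have $\mathbb P_\theta(|\theta\cdot z|\le\frac12)\ge\frac14$, because $|z|\le\sqrt{2d}$ and $2\Phi(1/\sqrt8)-1>\frac14$. So both events hold with probability at least $\frac15$.

When they do, every $\tau$ in an interval of length $10s$ adjacent to $\theta\cdot z$ separates $x$ from that quarter of $\nu$. This interval lies in $[-1,1]$ and has probability $5s$. ∎

### B.2 Pseudolabel correction

For $f=y$ we have $e_i=\alpha_i$. Also, $1-c'\ge(1-c)/2$ and $1-c'+c'\rho\ge\max(1-c',\rho)$ for $\rho\in[0,1]$. So the right side of (2) is at least

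$$\alpha_i\max\big(1-c,\ \rho_y(S_i)\big).\tag{10}$$

The constant classifier $i$ shows that $G_i\in\mathcal M'(G_i)$. Since the hypothesis of (2) forces $q<1$, the set $G_i$ must expand. Both observations also hold for $\eta>0$.

**Proof of Theorem 4.1.** Let $W=B\cap\mathcal N(G)$.

*Case 1: $\mathbb P(W\mid B)\ge\frac12$.* The deep points of $W$ make up at least $45\%$ of $B$. Apply Lemma B.2 to each, with $\nu$ concentrated on one good neighbor. This gives $\mathbb E_y\,\rho_y(S)\ge0.45\,\alpha s$. Since $\max_i\rho_y(S_i)\ge\rho_y(S)$, (10) proves the claim.

*Case 2: $\mathbb P(W\mid B)<\frac12$.* For every target, some label has $\mathbb P(W\mid B_i)<\frac12$. Expansion of $G_i$ forces $c<\frac12$, so (10) is at least $\alpha_i/2$. ∎

**Proof of Theorem 4.4.** Now let $W=\{x\in B:\mathbb P(G\mid\mathcal N(x))>4\eta\}$.

*Case 1: $\mathbb P(W\mid B)\ge\frac12$.* Apply Lemma B.2 to each deep $x\in W$, with $\nu=\mathbb P(\,\cdot\mid\mathcal N(x)\cap G)$. With probability at least $s$, the target separates $x$ from more than an $\eta$ fraction of its neighbors. Conclude as above.

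*Case 2: $\mathbb P(W\mid B)<\frac12$.* Choose $i$ with $\mathbb P(W\mid B_i)<\frac12$, and choose $Z\subset B_i\setminus W$ with $\mathbb P(Z\mid B_i)=1/(4\Lambda)$. Then

$$w(Z,G_i)\le4\eta\Lambda m_0\,\mathbb P(Z)=\eta m_0\,\mathbb P(B_i)\le\eta m_0\,\mathbb P(G_i)\le\eta\,w(\mathcal X,G_i).$$

So $V=\mathcal X\setminus Z$ is feasible in the definition of robust expansion. This forces $1-c\ge1/(4\Lambda)$, and (10) finishes the proof. ∎

### B.3 The lower bound in Theorem 5.2

Let $\bar\rho=\mathbb E_y\,\rho_y(T)$. If $\bar\rho\ge s/1000$, the first term of (3) proves the claim. So assume $\bar\rho<s/1000$.

Fix a target $y$, a label $i$, and valid parameters. If $q_2>\frac1{10}$, then $q_1>\frac1{10}$ and (3) is at least $\frac1{10}$. So assume $q_2\le\frac1{10}$, and let $n$ be the oracle on $B_i$.

Draw an independent random target $f$. Put

$$V_f=T_i\cap R(f)\cap\{f=i\},\qquad \xi(f)=\mathbb P\big(f(x)=i,\ n(x)\notin V_f\mid B_i\big).$$

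Consider a deep $x$. If $n(x)\notin T$, the event defining $\xi$ has probability $\frac12$ over $f$. If $n(x)\in T$, it has probability at least $s/2$, by Lemma B.2 and the symmetry $(\theta,\tau)\mapsto(-\theta,-\tau)$. Hence $\mathbb E_f\,\xi(f)\ge s/3$.

Except with probability $e^{-\Omega(d)}$, the directions of $f$ and $y$ are so nearly orthogonal that $\mathbb P(f=i\mid y=i)\ge0.155$. By Lemma B.1, $\mathbb P(f=i\mid T_i)$ is then at least $0.15$, and it is within $O(2^{-d})$ of $\mathbb P(f=i\mid B_i)$.

If also $\rho_f(T_i)<0.05$, then $\mathbb P(V_f\mid T_i)>q_2$, so $V_f$ must expand. By symmetry of $\mathcal N$, the event $n(x)\in V_f$ implies $f(x)=i$. Therefore

$$\mathbb P(f=i\mid B_i)-\xi(f)=\mathbb P(n(x)\in V_f\mid B_i)>c_2\big(\mathbb P(f=i\mid T_i)-\rho_f(T_i)\big).$$

This gives $\xi(f)\le1-c_2+20\rho_f(T_i)+O(2^{-d})$, an inequality that is trivial when $\rho_f(T_i)\ge0.05$. Average over $f$, using $\rho_f(T_i)\le7\rho_f(T)$:

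$$s/3\le1-c_2+140\bar\rho+e^{-\Omega(d)}.$$

Thus $1-c_2\ge s/6$ for large $d$. Since $D\le1$, the bound (3) for the student $y$ is at least $\alpha_is/6$. ∎

### B.4 Proof of Theorem 4.3(b)

First suppose $K$ exceeds a large absolute constant. Put $b=2\lfloor\log_2K\rfloor$, $m=\lceil20\log_2(1/\varepsilon)/b\rceil$ and $d=bm$. The assumption $\varepsilon\le K^{-C}$ makes $m$ as large as needed.

Split $z$ into $b$ blocks $z^{(j)}\in\mathbb R^m$. Choose an arc that contains $|z^{(j)}|^2\bmod1$ with probability $\frac12$, and let $\omega_j$ indicate this event. The word $\omega$ is uniform on $\mathbb F_2^b$.

The binary entropy of $0.1$ is below $0.47$. By the Gilbert–Varshamov bound, there is therefore a linear code $\mathcal C$ of dimension $b/2$ whose dual has minimum distance at least $b/10$. Define

$$\frac{d\mu}{d\gamma}=2^{b/2}\,\mathbf 1[\omega\in\mathcal C]=\sum_{v\in\mathcal C^\perp}(-1)^{v\cdot\omega}\le K.$$

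A halfspace depends on one projection from each block. Given these projections, the bits are independent, and $|\mathbb E(-1)^{\omega_j}|\le2^{-m}$ by Lemma B.1. The halfspace discrepancy is therefore at most $2^{b/2-mb/10}\le2^{-mb/20}\le\varepsilon$.

Call a block *shallow* if its squared norm exceeds $2m$ or lies, modulo one, within $10^{-3}$ of an end of the arc. This has probability at most $0.01$. By Markov's inequality, at most $b/20$ blocks are shallow with probability at least $\frac45$. Also, $\omega$ is within distance $b/10$ of $\mathcal C$ with probability at most $2^{-0.03b}$.

So, with probability at least $\frac12$ over $z\sim\gamma$, reaching a point whose word lies in $\mathcal C$ requires changing the bits of at least $b/20$ non-shallow blocks. By (9), this takes Euclidean distance $\Omega(\sqrt{b/m})$. Averaging over a uniform direction, every coupling has cost

$$\Omega\big(\sqrt{b/m}\,/\sqrt{bm}\big)=\Omega(1/m)=\Omega\big(\log K/\log(1/\varepsilon)\big).$$

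For bounded $K\ge2$, use one block, $\mathcal C=\{0\}$ and $m=\lceil\log_2(1/\varepsilon)\rceil$. The density is at most $2$ and the discrepancy is at most $2^{-m}$. With probability at least $\frac13$, the block is non-shallow and has the wrong bit. The cost is again $\Omega(1/m)$. ∎

### B.5 Proof of Proposition 4.5

Let $z_j=\sigma_j4^{k_j}$ for $j=1,2,3$, with the $k_j$ independent and uniform on $\{1,\dots,M\}$. Independently, draw $\sigma\in\{\pm1\}^3$ uniformly from $G=\{\sigma_1\sigma_2\sigma_3=1\}$ with probability $\frac35$, and uniformly from its complement $B$ otherwise.

For a fixed probe, consider the nonzero numbers among the three $|\theta_j|4^{k_j}$ and $|\tau|$. Each pair is within a factor of three with probability at most $2/M$. So, outside a set of $k$ of probability $12/M$, one number exceeds the sum of the others. For such $k$, the probe depends on at most one sign.

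Any two signs are uniform under both $G$ and $B$. Hence the teacher is $(24/M)$-balanced, and we take $M\ge24/\varepsilon$.

For $f=y=\sigma_j$, we have $\alpha_i=\frac25$. The bound (2) is then at least $\alpha$ exactly when

$$2c'\big(\tfrac35-\rho_y(S_i)\big)\le1.\tag{11}$$

Let $W=B\cap\mathcal N(G)$. Each point of $W$ is non-robust for at least one of the three targets. If $\mathbb P(W\mid B)\ge\frac34$, some target and label therefore have $\rho_y(S_i)\ge\frac13\cdot\frac34\cdot\frac25=\frac1{10}$, and (11) holds. Otherwise, expansion of $G_i$ forces $c<\frac34$ for some label. Then $c'<\frac56$, and (11) holds again. ∎

## C Constructing neighborhoods

**Checking (3).** We repeat the argument of [LSV] with two thresholds. Let $u$ and $v$ be the conditional masses in $T_i$ of the robust mistakes and robust non-mistakes of $f$. Put $\rho=\rho_f(T_i)=1-u-v$. The true error is at most $u+\rho$, so we may assume $u>q_1$.

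Neighbors in $G_i$ of robust mistakes are weak errors, so $e_i\ge(1-\alpha_i)c_1u$. If $v\le q_2$, this gives $e_i+\rho\ge c_1(1-q_2-\alpha_i)$, contrary to the hypothesis. So $v>q_2$. Neighbors in $B_i$ of robust non-mistakes are also weak errors, and hence

$$e_i\ge(1-\alpha_i)c_1u+\alpha_ic_2(1-\rho-u).$$

Solving for $u$ gives (3).

**Lemma C.1.** *Let the teacher be $\varepsilon$-balanced, let $f$ be fitted, and let $\delta\ge\varepsilon$. Consider either (2) or (3). Suppose its non-robustness term $\rho_f$ is at most $\delta$, and every set $U\subset A$ in a family required to expand to $A'$ satisfies*
$$\mathbb P(\mathcal N(U)\mid A')\ge\mathbb P(U\mid A)-\delta.$$
*Then the optimized bound is $O(\delta)$. The same holds for oracle-verified expansion.*

*Proof.* We may assume $\delta$ is small, since values are capped at one. Balance and (1) give $\alpha_i=\alpha+O(\delta)$ and $e_i\le\alpha_i+O(\delta)$. The hypothesis gives $(1-\delta/q,\,q)$-expansion for every $q>\delta$. With $\Gamma=1-2\alpha$, choose

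$$q=q_2=\min(\tfrac1{10},\tfrac\Gamma4),\qquad c=c_2=1-\delta/q,\qquad q_1=4\delta/\Gamma,\qquad c_1=1-\tfrac\Gamma4.$$

In both preconditions, the left side is at most $\alpha+O(\delta)$ and the right side is at least $\alpha+\Gamma/2-O(\delta)$. Both denominators are at least $\Gamma/2$. Substitution gives $O(\delta)$. ∎

**Proof of Theorem 4.2 and the upper bounds in Theorem 5.2.** We may assume $\varepsilon$ is small. For each region $E$, the conditional law of $z$ has density at most $1/\mathbb P(E)$ with respect to $\gamma$. Since $\mathcal F$ contains the constants, this law is within $\varepsilon$ of $\gamma$ on halfspaces.

Couple each of the three laws to $\gamma$ by Theorem 4.3(a), and glue the couplings along their Gaussian marginal. This gives a random triple $(z_G,z_B,z_T)$ with

$$\mathbb E\,|\theta\cdot(z_E-z_{E'})|\le\ell:=C/\log(1/\varepsilon)\qquad\text{for all }\theta,E,E'.$$

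We turn this coupling into a matching. Let $\Omega$ carry the triple and an independent uniform variable. Given $z_E$, both the remaining coordinates of $\Omega$ and the coordinate $t$ under $\mathbb P(\,\cdot\mid E)$ have nonatomic laws. Encode the former as a real number, apply its conditional distribution function, and then apply the conditional quantile function of $t$. Off a null set, this defines a measure-preserving injection $\iota_E$ from $\Omega$ to $(E,\mathbb P(\,\cdot\mid E))$ whose embedding coordinate is $z_E$.

Declare $\iota_G(\omega)$, $\iota_B(\omega)$ and $\iota_T(\omega)$ to be mutual neighbors. The remaining points form a null set, and each is adjacent only to itself. The oracle $n=\iota_{E'}\circ\iota_E^{-1}$ carries $\mathbb P(\,\cdot\mid E)$ to $\mathbb P(\,\cdot\mid E')$.

Let $\pi(y)$ be the probability that $y$ is nonconstant on the triple. For every measurable $U\subset E'_i$,

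$$\mathbb P\big(n(x)\in U,\ y(x)=i\mid E\big)\ge\mathbb P(U\mid E')-\pi(y).$$

The class probabilities within $E$ and $E'$ are at least $0.15$ and differ by at most $2\varepsilon$. Hence

$$\mathbb P(n(x)\in U\mid E_i)\ge\mathbb P(U\mid E'_i)-O(\pi(y)+\varepsilon).$$

A fitted student differs from $y$ on an $O(\varepsilon)$ fraction of each region, so its non-robustness terms are also $O(\pi(y)+\varepsilon)$. Lemma C.1 now bounds both $\mathrm{PC}$ and $\mathrm{CE}^{\rm or}$ by $O(\pi(y)+\varepsilon)$.

A uniform threshold separates $z$ from $z'$ with probability at most $|\theta\cdot(z-z')|/2$. Therefore $\mathbb E_\tau\,\pi(y_{\theta,\tau})\le\ell$, which proves the averaged bounds.

For a fixed threshold, a separated triple must have $|\theta\cdot z_G-\tau|\le\sqrt\ell$, or a projected displacement from $z_G$ larger than $\sqrt\ell$. By balance, the first event has probability at most $\sqrt\ell+2\varepsilon$. By Markov's inequality, the second has probability at most $2\sqrt\ell$. This proves the bounds for individual targets. ∎

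**Proof of Proposition 5.1.** Consider the embeddings $z$ whose fiber $\{t:(z,t)\in T\}$ has positive length, and choose a countable dense subset $\{z_j\}$ of them. Each such fiber is an uncountable Borel set. So there is a Borel injection $\iota_j$ from $S$ into the part of $T$ above $z_j$. Join each $x\in S$ to every $\iota_j(x)$, and add loops.

Only a null subset of $T$ has neighbors other than itself. Thus $\rho_f(T_i)=0$ for all $f$.

Let $U=T_i\cap R(f)\cap\{f=i'\}$ have positive mass, where $i'=\pm i$. The interior of the region $\{z:y=i,\ f=i'\}$ then contains some $z_j$. For each $x\in S_i$ with $f(x)=i'$, the point $\iota_j(x)$ is robust for $f$, so it lies in $U$. Hence, for $E\in\{G,B\}$,

$$\mathbb P(\mathcal N(U)\mid E_i)\ge\mathbb P(f=i'\mid E_i)\ge\mathbb P(U\mid T_i)-O(\varepsilon).$$

The last step uses balance and the identity $\mathbf 1[f=i',\,y=i]=\frac14(1+i'f+iy+ii'fy)$. Lemma C.1 completes the proof. ∎
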